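# How Long to Wait: Nearly Tight Query Bounds for Node Sampling with Estimated Walk Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a node sampler can gain from estimates of random walk probabilities, the resource behind the WALK-ESTIMATE algorithm of Nazi et al. We consider the lazy simple random walk on graphs with mixing time at most $\tau$ and at most $n$ nodes, where $n\ge\tau^C$ for a large constant $C$. For every walk length and every node it has seen, the sampler receives a free estimate of the sampling probability, with worst-case relative error $\epsilon$. We prove that the worst-case number of neighborhood queries needed for one stationary sample with a small fixed bias is

$$\sqrt{\tau}+\min\{\epsilon^{2/3}\tau,\ (\epsilon\tau)^{4/3}\},$$

up to factors polylogarithmic in $n$. Thus a quadratic speed-up over waiting appears at accuracy about $\tau^{-5/8}$, and not earlier. Estimates of any fixed accuracy save at most a constant factor in the worst case, even on graphs of diameter at most four.

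## 1. Introduction

A third party usually sees an online social network through queries that return the neighbors of one user. The standard way to sample a user through this interface is to run a random walk and wait until it mixes. Nazi, Zhou, Thirumuruganathan, Zhang and Das [1] proposed an alternative, WALK-ESTIMATE. It stops the walk early, estimates the probability $p_t(v)$ of being at the node reached, and corrects the distribution by rejection sampling. We study the limits of all samplers that use such estimates.

### 1.1 Problem of Existing Work

The cost analysis in [1] concerns IDEAL-WALK, which has an oracle for the exact value of $p_t(v)$. The practical algorithm replaces this oracle by an estimator and sets the walk length to about twice the diameter. This leaves open whether rejection sampling is the best use of the probabilities, how accurate the estimates must be, and whether a small diameter guarantees a saving.

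Known lower bounds for node sampling [2, 3, 4] do not settle these questions, because their samplers have no such oracle. The values $p_t(v)$ depend on the whole graph, so they carry information about regions that the sampler has never queried.

### 1.2 Our Idea: Accuracy as a Resource

We make estimation free and restrict only its accuracy. The sampler may read an estimate of $p_t(v)$ for any $t$ and any node it has seen, and it may use these numbers in any way. A lower bound in this model covers every redesign of WALK that relies only on a relative-error guarantee from ESTIMATE. A matching algorithm shows what that guarantee is worth.

### 1.3 Outline of Technical Results

For the lazy simple random walk, a small fixed bias, and $n$ at least a large power of the mixing time bound $\tau$, the optimal worst-case cost has three regimes. Logarithmic factors are omitted.

| Relative error | Query cost of one sample |
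|---|---|
| $\tau^{-1/2}\le\epsilon\le1$ | $\epsilon^{2/3}\tau$ |
| $\tau^{-5/8}\le\epsilon\le\tau^{-1/2}$ | $(\epsilon\tau)^{4/3}$ |
| $0\le\epsilon\le\tau^{-5/8}$ | $\sqrt\tau$ |

### 1.4 Summary of Contributions

- We construct PUMP, a family of graphs of diameter at most four that gives the lower bound in the first two regimes. A path gives it in the third.
- We develop STEEP-WALK, which attains the first bound by walking on a graph reweighted by the estimates.
- We develop BALANCE-WALK, which attains the other two by cancelling local inconsistencies of the estimates against each other.

### 1.5 Paper Organization

Section 2 defines the model and Section 3 states the results. Section 4 gives the two samplers, and Section 5 proves the lower bound. Section 6 discusses limitations, followed by related work in Section 7 and final remarks in Section 8.

## 2. Preliminaries

### 2.1 Graph Model

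Let $G=(V,E)$ be a connected simple graph with starting node $s$, and let $d(v)$ be the degree of $v$. A node is *seen* if it is $s$ or has appeared in the answer to a query. A *query* names a seen node and returns its full list of neighbors. Node names are arbitrary, and the sampler must output a seen node.

### 2.2 Random Walks and Their Estimates

The lazy simple random walk $P$ stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its stationary distribution is $\pi(v)=d(v)/2|E|$, and we write $p_t(v)=P^t(s,v)$. The *mixing time* is the least $t$ such that every row of $P^t$ is within total variation distance $1/4$ of $\pi$. If it is at most $\tau$, the distance after $j\tau$ steps is at most $2^{-j}$ [5].

**Definition 1 ($\epsilon$-Oracle).** An $\epsilon$-oracle is a fixed table $\tilde p$ with
$$e^{-\epsilon}p_t(v)\le\tilde p_t(v)\le e^{\epsilon}p_t(v)\qquad\text{for all }t\ge0,\ v\in V.$$
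The sampler may read any entry at a seen node at no cost.

### 2.3 Performance Measures

The *cost* of a sampler is its expected number of queries. Its *bias* is the total variation distance between its output law and $\pi$. Fix $\eta\in(0,1/200]$.

**Definition 2 (Query Complexity).** $Q(n,\tau,\epsilon)$ is the least worst-case cost of a sampler with bias at most $\eta$ on all graphs with at most $n$ nodes and mixing time at most $\tau$, for all starting nodes and $\epsilon$-oracles. The sampler is given $n$, $\tau$, $\epsilon$ and, like IDEAL-WALK, $|E|$.

Throughout, $\tau$ is an integer and logarithms are natural. Constants in upper bounds may depend on $\eta$.

## 3. Overview of the Results

Our main result determines $Q$ up to logarithmic factors.

**Theorem 1.** *There is a constant $C=C(\eta)$ such that, for $\tau\ge C$, $n\ge\tau^C$ and $0\le\epsilon\le1$,*
$$\frac{q^*}{C\log^6\tau}\le Q(n,\tau,\epsilon)\le Cq^*\log n,\qquad q^*=\sqrt\tau+\min\{\epsilon^{2/3}\tau,(\epsilon\tau)^{4/3}\}.$$

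**Key Ideas for the Samplers:** Most steps of a reversible walk are cancelled by steps in the opposite direction. The probabilities reveal the net flow, so a sampler can skip much of this motion. With estimated probabilities, it must keep enough undirected motion to absorb the errors.

**Theorem 2.** *For all $n\ge2$, $\tau\ge1$ and $0\le\epsilon\le1$,*
$$Q(n,\tau,\epsilon)=O\Big(\sqrt{\tau\log n}+\min\{\epsilon^{2/3}\tau\log^{1/3}n,\ (\epsilon\tau)^{4/3}\log n\}\Big).$$

**Key Ideas for the Lower Bound:** We build parallel tracks along which the walk diffuses. Small periodic variations in the tracks push probability sideways, and their accumulated effect changes the distribution over tracks by a constant. The density differences that drive this transport stay below $\epsilon$, so the oracle can hide them. A sampler with few queries behaves as if the variations were absent, and ends on the wrong tracks.

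**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\tau\ge C$ and $C\tau^{-5/8}\log^4\tau\le\epsilon\le1$. There is a family of graphs with $\epsilon$-oracles, each with at most $\tau^C$ nodes, mixing time at most $\tau$ and diameter at most four, on which every sampler with bias at most $1/200$ has worst-case cost at least*
$$\frac{\min\{\epsilon^{2/3}\tau,(\epsilon\tau)^{4/3}\}}{C\log^6\tau}.$$
*For fixed $\epsilon>0$ and sufficiently large $\tau$, this bound can be replaced by $c_\epsilon\tau$ with $c_\epsilon>0$.*

## 4. STEEP-WALK and BALANCE-WALK

We prove Theorem 2. Let $\epsilon_0$ be a small constant and $C$ a large one. If $\epsilon>\epsilon_0$ or $\tau<C\log n$, an ordinary walk of $O(\tau)$ steps meets the bound. If $\tau>n^2$, a full crawl does. Raising $\epsilon$ to $1/\tau$ changes the bound by at most a constant factor. We therefore assume
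$$1/\tau\le\epsilon\le\epsilon_0,\qquad C\log n\le\tau\le n^2.$$

### 4.1 Acceptance-Rejection Sampling

Both samplers aim at a personalized PageRank distribution $\nu$. Put
$$\alpha=\frac1{2\tau+1},\qquad \nu=\sum_{t\ge0}\alpha(1-\alpha)^tp_t,\qquad g=\frac\nu\pi,\qquad w=\frac{\tau}{2|E|}.$$

**Lemma 1.** *We have $1/11\le g\le n^2$, and*
$$\nu(u)+w\sum_{v\sim u}(g_u-g_v)=\mathbf 1_{u=s},\tag{1}$$
$$w\sum_{\{u,v\}\in E}(g_u-g_v)(\log g_u-\log g_v)\le2\log n.\tag{2}$$

*Proof.* Reversibility gives $p_t(v)/\pi(v)=P^t(v,s)/\pi(s)\le n^2$. It also gives $g=\alpha\mathbf 1_s/\pi(s)+(1-\alpha)Pg$, which rearranges to (1). By Cauchy–Schwarz,
$$\frac{P^{2\tau}(u,v)}{\pi(v)}=\sum_x\frac{P^\tau(u,x)P^\tau(v,x)}{\pi(x)}\ge\Big(\sum_x\min\{P^\tau(u,x),P^\tau(v,x)\}\Big)^2\ge\frac14.$$
Hence $p_t\ge\pi/4$ for $t\ge2\tau$, and $g\ge(1-\alpha)^{2\tau}/4\ge1/11$.

Multiply (1) by $\log g_u$ and sum. The left side of (2) equals $\log g_s-\sum_u\nu(u)\log g_u$. The subtracted sum is a relative entropy, so it is nonnegative. ∎

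For $t^*=O(\tau\log(n/\epsilon))$ large enough, the function
$$f_v=\sum_{t\le t^*}\alpha(1-\alpha)^t\,\tilde p_t(v)/\tilde p_{t^*}(v)$$
satisfies $|\log(f/g)|\le3\epsilon$. It is free to evaluate at seen nodes.

Suppose we can propose a node from a law within distance $\eta'$ of $\nu$. Accept the proposal $v$ with probability $1/(12f_v)\le1$, and otherwise repeat. The measure accepted in one round is within $O(\eta'+\epsilon)$ of $\pi/12$ in $\ell_1$. We thus obtain bias $O(\eta'+\epsilon)$ in $O(1)$ expected rounds. It remains to sample $\nu$ within a small constant distance $\eta'$.

### 4.2 STEEP-WALK: Main Idea and Analysis

Equation (1) describes an electrical flow with potential $g$. We change the conductances so that the same flow has the steeper potential $g^k$. A larger $k$ shortens the walk but amplifies the errors in $f$. For an integer $k\ge2$, let $\theta(r)=1/(1+r+\dots+r^{k-1})$.

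> **Algorithm 1: STEEP-WALK**
> 1. Start at $u=s$.
> 2. Query $u$. Give weight $1$ to stopping and weight $\frac{\tau}{d(u)}\theta(f_v/f_u)$ to each neighbor $v$.
> 3. Choose an option in proportion to its weight. On stopping, output $u$. Otherwise move to the chosen neighbor and return to Step 2.

**Lemma 2.** *STEEP-WALK has cost $O(\tau/k+k\log n)$. If $\epsilon^2k^3\log n$ is sufficiently small, its output is within distance $O(\epsilon k^{3/2}\sqrt{\log n})$ of $\nu$.*

*Proof. Cost.* The arithmetic-geometric mean inequality gives $\theta(r)\le r^{-(k-1)/2}/k$. Also, $(1+x)e^{-\beta x}\le2$ for all real $x$ and $\beta\in[1/4,1/2]$. Hence
$$\theta(r)(1+k\log r)\le2/k.$$
In each step, therefore,
$$\mathbb E\big[\mathbf 1_{\rm move}\,(1+k\log(f_v/f_u))\big]\le(2\tau/k)\Pr[\text{stop}].$$
The stopping probability is at least $1/(1+\tau)$, so we may sum over steps. The logarithms telescope, and the expected number of moves is at most $2\tau/k+k\log(\max f/\min f)$.

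*Bias.* Attach a sink $u^*$ to each node $u$, and define symmetric conductances
$$c_{uv}=w\,g_u^{1-k}\theta(g_v/g_u),\qquad c_{uu^*}=\pi(u)g_u^{1-k}.$$
Define $\tilde c$ in the same way from $f$. The algorithm is the walk with conductances $\tilde c$, stopped at a sink. On every edge, $|c-\tilde c|\le\delta\sqrt{c\tilde c}$ with $\delta=O(k\epsilon)$.

Below, sums run over the edges of this network. For a function $F$, let $\nabla F$ and $\bar F$ be the difference and the average of its endpoint values. Let $\Phi=g^k$ on $V$ and $\Phi=0$ on the sinks. The current $c\nabla\Phi$ is $w(g_u-g_v)$ on $uv$ and $\nu(u)$ on $uu^*$. By (1), every $F$ satisfies
$$\sum c\,\nabla\Phi\nabla F=F(s)-\sum_u\nu(u)F(u^*).\tag{3}$$
On the edges of $G$ we have $|\nabla\Phi|/\bar\Phi\le k|\nabla\log g|$. So (2) gives
$$I:=\sum c\,(\nabla\Phi)^2/\bar\Phi\le2k\log n+2.$$

Fix $A\subseteq V$. Let $F(u)$ be the probability that the algorithm started at $u$ outputs a node of $A$, and put $F(u^*)=\mathbf 1_A(u)$. Since $F$ is harmonic on $V$, we have $\sum\tilde c\,\nabla F\nabla\Psi=0$ whenever $\Psi$ vanishes on the sinks. Set
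$$X=\sum\tilde c\,\bar\Phi(\nabla F)^2,\qquad Z=\sum|c-\tilde c|\,|\nabla\Phi|\,|\nabla F|\le\delta\sqrt{IX}.$$
Taking $\Psi=\Phi$ and using (3) gives $|F(s)-\nu(A)|\le Z$. Taking $\Psi=\Phi F$ and using (3) for $F^2$ gives
$$X=-\sum\tilde c\,\bar F\,\nabla F\nabla\Phi\le Z-\tfrac12\sum c\,\nabla(F^2)\nabla\Phi\le Z+\tfrac12.$$
Thus $Z^2\le\delta^2I(Z+\frac12)$. When $\delta^2I\le1/2$, this implies $Z\le2\delta\sqrt I$. ∎

Take $k=\lfloor\min\{c_0(\epsilon^2\log n)^{-1/3},\sqrt{\tau/\log n}\}\rfloor$ with $c_0$ a small constant. If $k<2$, use an ordinary walk instead. The cost is $O(\sqrt{\tau\log n}+\epsilon^{2/3}\tau\log^{1/3}n)$. This is the first bound of Theorem 2, and it implies the second when $\epsilon\ge\tau^{-1/2}$.

### 4.3 BALANCE-WALK: Main Idea and Analysis

Now assume $\epsilon\le\tau^{-1/2}$. One query shows by how much $f$ violates (1) at a node. With $\rho=\pi f$, this *defect* is
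$$\phi(u)=\frac1{\rho(u)}\Big(\mathbf 1_{u=s}-\rho(u)-w\sum_{v\sim u}(f_u-f_v)\Big).$$
Defects largely cancel along a random path. We use paths of doubling lengths to carry surplus flow to the nodes that lack it.

For $v\sim u$, define
$$M(u,v)=\frac{\min\{1,f_v/f_u\}}{d(u)},\qquad D(u,v)=\frac{\tau}{d(u)}\Big(1-\frac{f_v}{f_u}\Big)_+.$$
Complete $M$ to a Markov kernel by holding in place. It is reversible with respect to $\rho$.

Let $m$ be the least power of two with $m\ge(\epsilon\tau)^{2/3}$, and let $A$ be a large constant. For each scale $j\in\{1,2,4,\dots,m\}$, set $R_j=A\epsilon\tau\log n/\sqrt j$. A *$j$-path* is a trajectory $X_0,X_1,\dots$ of $M$, with $2j-1$ steps if $j<m$ and $m$ steps if $j=m$. Put
$$Y_j=\frac1{4j}\Big(\sum_{i=0}^{j-1}\phi(X_i)-\sum_{i=j}^{2j-1}\phi(X_i)\Big)\quad(j<m),\qquad Y_m=0,\tag{4}$$
and let $[Y_j]$ be $Y_j$ clipped to $[-R_j/2,R_j/2]$.

> **Algorithm 2: BALANCE-WALK**
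> Start at $s$ and simulate the following events in continuous time. At the current node $u$:
> 1. At rate $1$, stop and output $u$.
> 2. At rate $D(u,v)$, move to $v$. After $\lceil A\sqrt{\tau\log n}\,\rceil$ such moves, stop and output the current node.
> 3. For each $j$, at rate $2R_j$, draw and query a $j$-path from $u$. Move to its end with probability $(R_j+[Y_j])/(2R_j)$.

**Lemma 3.** *For $A$ and $C$ large enough, BALANCE-WALK has cost $O(\sqrt{\tau\log n}+(\epsilon\tau)^{4/3}\log n)$, and its output is within distance $\eta'$ of $\nu$.*

*Proof.* The expected lifetime is at most one. Step 3 therefore costs $O(\sum_jjR_j)=O((\epsilon\tau)^{4/3}\log n)$, which proves the cost bound. For the bias, we first remove the cap in Step 2 and compare the algorithm with an exact reference process.

*The defect.* Let $\psi=1-g/f$, so that $|\psi|\le4\epsilon$. Subtracting (1) from the definition of $\phi$ gives $\phi=\phi_0+\phi_1$, where $\phi_0=\tau(M\psi-\psi)$ and
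$$\rho(u)\phi_1(u)=\sum_v\rho(v)\psi(v)D(v,u)-\rho(u)\psi(u)\Big(1+\sum_vD(u,v)\Big).$$
Let $\Delta_f(u)$ be the average of $|f_v/f_u-1|$ over $v\sim u$, and define $\Delta_g$ likewise. Then $|\phi_1|\le4\epsilon(1+\tau\Delta_f)$ and $\Delta_f\le2\Delta_g+O(\epsilon)$.

By (1), the average of $g_v/g_u-1$ is at most $1/\tau$. So $\Delta_g\le2\Delta^-+1/\tau$, where $\Delta^-$ is the average of $(1-g_v/g_u)_+$. Jensen's inequality and (2) give
$$\sum_u\nu(u)(\tau\Delta^-(u))^2\le\tau w\sum_{\{u,v\}\in E}\frac{(g_u-g_v)^2}{\max\{g_u,g_v\}}\le2\tau\log n.$$
Since $\epsilon^2\tau\le1$, we conclude that
$$\sum_u\rho(u)(1+\tau\Delta_f(u))^2=O(\tau\log n),\qquad\sum_u\rho(u)\phi_1(u)^2=O(\log n).\tag{5}$$

*The reference process.* For $j<m$, define $Y_j^0$ by (4) with $\phi_0$ in place of $\phi$. Put $Y_m^0=\frac\tau{2m}(\psi(X_m)-\psi(X_0))$. The reference process multiplies the rates in Steps 1 and 2 by $1-\psi(u)$. It moves along a $j$-path at a rate equal to the probability of that path times
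$$\max\{R_j,2|Y_j^0|\}+Y_j^0.$$

We claim that its expected occupation measure is $\rho$. Under $\rho$, the source at $s$ and Steps 1 and 2 create a net inflow $\rho(\phi-\phi_1)=\rho\phi_0$. Reversing a path preserves its weight under $\rho$ and negates $Y_j^0$. Scale $j$ therefore creates a net outflow $2\rho(u)\mathbb E_uY_j^0$ at $u$. With $\bar M_j=\frac1j\sum_{i<j}M^i$,
$$2\mathbb E_uY_j^0=(\bar M_j-\bar M_{2j})\phi_0(u)\quad(j<m),\qquad2\mathbb E_uY_m^0=\bar M_m\phi_0(u).$$
These terms sum to $\phi_0(u)$, so $\rho$ solves the balance equations. The solution is unique because every stopping rate is positive. The output law of the reference process is thus $\rho(1-\psi)=\nu$.

*Comparison.* Let $r$ and $r'$ be the rates of an event in the reference process and in the algorithm. The relative entropy of their trajectory laws is
$$\sum_u\rho(u)\sum_{\text{events at }u}\Big(r\log\frac r{r'}-r+r'\Big)\le\sum_u\rho(u)\sum_{\text{events at }u}\frac{(r-r')^2}{r'}.$$
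By (5), Steps 1 and 2 contribute $O(\epsilon^2\sqrt{\tau\log n})=O(C^{-1/2})$. Since $|Y_m^0|\le4\epsilon\tau/m\le R_m/2$, scale $m$ contributes $O((\epsilon\tau/m)^2/R_m)=O(1/A)$.

For $j<m$, extend the path by one step and write
$$\phi_0(X_i)=\tau\big(M\psi(X_i)-\psi(X_{i+1})\big)+\tau\big(\psi(X_{i+1})-\psi(X_i)\big).$$
The first terms are martingale differences bounded by $8\epsilon\tau$. The second terms telescope within each half of the path. By Azuma's inequality, $|Y_j^0|>R_j/2$ has probability at most $n^{-10}$ for large $A$.

On that event, the two rates differ by $O(\epsilon\tau)=O(n)$ times the path probability. Otherwise they differ by at most $|Y_j-Y_j^0|$ times the path probability. By stationarity and (5), $\sum_u\rho(u)\mathbb E_u(Y_j-Y_j^0)^2=O(\log n)$. These scales therefore contribute
$$\sum_jO(\log n)/R_j=O\big(\sqrt m/(A\epsilon\tau)\big)=O(1/A).$$

By Pinsker's inequality, the trajectory laws are as close as we wish. Finally, (5) shows that the reference process makes $O(\sqrt{\tau\log n})$ expected moves in Step 2. It reaches the cap with probability $O(1/A)$. ∎

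This completes the proof of Theorem 2.

## 5. PUMP

We first design a weighted torus and then realize it as a simple graph in which one coordinate is hidden. Auxiliary symbols in this section are independent of Section 4.

The parameters are an integer $z\ge2$, a sufficiently large multiple $\ell$ of four, and an integer $S\ge20z^2$. Put
$$\gamma=z^{-2},\quad W=z\ell,\quad L=2W^3,\quad T=SL^2,\quad\Lambda=10^4\log L,\quad\kappa=\Lambda/L,\quad\delta=\gamma\Lambda^4/L.$$
We will use
$$\gamma/\ell^2=W^{-2},\qquad\gamma/\ell\le1/W,\qquad\kappa\le\gamma,\qquad\kappa\ell\le1.$$
Implied constants are absolute. The notation $o(1)$ refers to $\ell\to\infty$, uniformly in $z$ and $S$.

### 5.1 The Weighted Torus

A *site* $(x,y)\in\mathbb Z_L\times\mathbb Z_W$ has *layer* $x$, *track* $y$ and sign $\sigma=(-1)^y$. Divide the layers into $2N$ blocks of length $\ell$, where $N=zW^2$. Layer $x$ lies in block $i=\lfloor x/\ell\rfloor$, and we write $|i|=\min\{i,2N-i\}$. The intended density of the tracks is
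$$\mu(x,y)=1+\theta\frac{|i|}N\varphi(y),\qquad\varphi(y)=\cos\frac{\pi(2y-1)}W,\qquad\theta=\frac W8\sin\frac\pi W\in\Big[\frac38,\frac25\Big].$$
It is uniform at layer $0$ and far from uniform at layer $L/2$.

Fix a smooth $1$-periodic function $\omega$ with $\omega(r+\frac12)=-\omega(r)$ and $\omega=1$ on $[0,\frac14]$. Define
$$\xi(r)=\gamma(\omega-\omega'')(r/\ell),\qquad\zeta(r)=2\gamma\ell\,\omega'(r/\ell).$$
Then $\xi^{(j)}=O(\gamma\ell^{-j})$ and $\zeta^{(j)}=O(\gamma\ell^{1-j})$ for each fixed $j$, and
$$2\xi'+\zeta''=\zeta/\ell^2.\tag{6}$$
On the first $\ell/4$ layers of block $i$, let $e(x)=1$ if $i<N$ and $e(x)=-1$ if $i\ge N$. Elsewhere let $e(x)=0$. Wherever $e\ne0$, we have $\xi=\gamma$ and $\zeta=0$.

The edge from $(x,y)$ to $(x,y+1)$ has conductance
$$b(x,y)=\frac1{4\ell^2}\Big(\mu(x,y)+\frac{\sigma e(x)}2\sin\frac{2\pi y}W\Big)=\Theta(\ell^{-2}).$$
Put
$$B(x,y)=2b(x,y)+2b(x,y-1)=\frac{\mu(x,y)+\mu(x,y-1)+\sigma e(x)\sin(\pi/W)\varphi(y)}{2\ell^2}.$$
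Define a current along each track by
$$J(-1,y)=1,\qquad J(x,y)=J(x-1,y)+\sigma\xi(x)B(x,y).\tag{7}$$

Within a block, $\mu$ does not depend on $x$ and $\xi$ sums to zero. So $J$ changes over the block by $\pm\frac\gamma{8\ell}\sin(\pi/W)\varphi(y)=\pm\theta\varphi(y)/N$, with the sign of $e$. Hence $J(i\ell-1,y)=\mu(i\ell,y)$, and $J$ is well defined on the torus. Its increments are $O(W^{-2})$, so $J=\mu+O(1/W)$.

The edge from $(x,y)$ to $(x+1,y)$ has conductance
$$a(x,y)=\frac{J(x,y)}{1+\sigma(\xi(x+1)-\xi(x))}.$$
Writing $a_+=a(x,y)$ and $a_-=a(x-1,y)$, we have
$$a_\pm=\mu(x,y)+O(1/W),\qquad a_+-a_-=O(W^{-2}).\tag{8}$$

Let $\mathcal A$ be the Laplacian of this network: $\mathcal AF$ at a site is the sum, over its four edges, of the conductance times the increase in $F$. For a smooth function $f$ of one variable, put
$$\hat f(x,y)=f(x)+\sigma\chi(x),\qquad\chi=\xi f'+\zeta f''.$$
Call $f$ *$\Gamma$-tame at $x$* if $|f^{(j)}|\le\kappa^j\Gamma$ on $[x-1,x+1]$ for $0\le j\le4$. The next lemma says that, after this small correction, every track obeys the same one-dimensional equation.

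**Lemma 4.** *There are numbers $m(x,y)=a_++O(W^{-2})$ such that, whenever $f$ is $\Gamma$-tame at $x$,*
$$\mathcal A\hat f(x,y)=m(x,y)f''(x)+O(\gamma\kappa^3\Gamma).$$

*Proof.* By definition,
$$\mathcal A\hat f=\sum_\pm a_\pm\big(f(x\pm1)-f(x)\big)+\sigma\Big[\sum_\pm a_\pm\big(\chi(x\pm1)-\chi(x)\big)-B\chi(x)\Big].$$
This expression is local and linear in $f$, so we split $f$ into its quadratic Taylor polynomial at $x$ and a remainder. Constants give zero. The function $f(r)=r-x$ gives $J(x,y)-J(x-1,y)-\sigma B\xi(x)$, which is zero by (7).

Define $m(x,y)$ as the value for $f(r)=(r-x)^2/2$. For this $f$, the first differences of $\chi$ are $O(\gamma)$. By (6), its second difference is $\zeta(x)/\ell^2+O(W^{-2})$. Since $e\zeta=0$,
$$B\chi(x)=\frac{\zeta(x)}{\ell^2}\big(a_++O(1/W)\big)=\frac{a_+\zeta(x)}{\ell^2}+O(W^{-2}).$$
By (8), the bracket is $O(W^{-2})$, and so $m=a_++O(W^{-2})$.

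For the remainder, $f(x)=\chi(x)=0$, while
$$f(x\pm1)=\pm\tfrac16f'''(x)+O(\kappa^4\Gamma),\qquad\chi(x\pm1)=\pm\zeta(x)f'''(x)+O(\gamma\kappa^3\Gamma).$$
Its contribution is $(a_+-a_-)(\frac16+\sigma\zeta(x))f'''(x)+O(\gamma\kappa^3\Gamma)=O(\gamma\kappa^3\Gamma)$. ∎

### 5.2 Gates

A full neighbor list would reveal the small drift $a_+-a_-$ exactly, because the oracle distinguishes layers. We prevent this by routing all changes of layer through nodes with a fixed neighborhood pattern.

Replace each edge between layers, of conductance $a$, by a path through two *gates*, with conductances $a/\gamma$, $a/(1-2\gamma)$ and $a/\gamma$. The two gates are *partners*. Each inherits the layer and track of its adjacent site. Sites and gates are called *types*. A type is specified by its layer, track and *role*: site, left gate or right gate.

Let $\lambda=(1-\gamma)/(1-2\gamma)\le3/2$. The *weight* of a gate, meaning its total conductance, is $\lambda a/\gamma$. Add a loop at each site so that its weight is
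$$w(x,y)=Sm(x,y)-\lambda(a_++a_-)/\gamma=S'a_+\big(1+O(W^{-2})\big),\qquad S'=S-2\lambda/\gamma.\tag{9}$$
Let $K$ be the random walk on types. At a site, the loop has probability at least $2/3$. A gate moves to its partner with probability $1/(z^2-1)$ and otherwise to its site.

Define $\mathcal Ef=\hat f$ at sites. At the gate of $(x,y)$ that faces layer $x'$, define
$$\mathcal Ef=\hat f(x,y)+\gamma\big(\hat f(x',y)-\hat f(x,y)\big)-\lambda f''(x)/S.$$

**Lemma 5.** *If $f$ is $\Gamma$-tame at $x$, then at every type in layer $x$,*
$$\mathcal Ef=f(x)+O(\gamma\kappa\Gamma),\qquad K\mathcal Ef-\mathcal Ef=\frac{f''(x)+O(\gamma\kappa^3\Gamma)}S.$$

*Proof.* The first estimate follows from the bounds on $\xi$ and $\zeta$. For the second, consider a gate. The terms in $\hat f$ cancel, leaving
$$\frac{f''(x)}S+\frac\gamma{1-\gamma}\cdot\frac{\lambda(f''(x)-f''(x'))}S.$$
At a site, the difference is
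$$\frac1{w(x,y)}\Big(\mathcal A\hat f-\frac{\lambda(a_++a_-)}{\gamma S}f''(x)\Big),$$
and Lemma 4 and (9) apply. ∎

### 5.3 The Simple Graph

Put
$$h=z^2L,\qquad d=2(z^2-1)hT^{10^4+10},\qquad\beta(r)=\frac\Lambda T\exp\Big(-\Lambda\sin^2\frac{\pi r}L\Big).$$
We construct the graph in four steps.

1. **Body.** For a type of weight $w$, create a cell of $\lceil T^{10}w\rceil$ nodes with $d$ half-edges each. Partner cells have equal sizes. Each gate node sends exactly $d/(z^2-1)$ edges to the partner cell and the rest to its site cell. Join two site cells linked by conductance $b$ with $2\lfloor dT^{10}b/2\rfloor$ edges. Within a site cell, spread each of its four classes of edges as evenly as possible. Pair the remaining half-edges, whose number is even, within the cell.

2. **Removing loops and parallel edges.** Replace each node by a copy of $\mathbb Z_{2d+1}$ and each edge by a cyclic shift. Give parallel edges distinct shifts, and give the loops at a node distinct shifts in $\{1,\dots,d\}$. The result is simple. Let $n_0$ be its number of nodes.

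3. **Doors.** Attach $k_x=\lceil2d\beta(x)\rceil\le3d\beta(x)$ leaves, called *doors*, to each body node in layer $x$. There are at most $3dn_0\Lambda/T\le dn_0/h$ doors. Add isolated *dummies* until doors and dummies together number $dn_0/h$. Call this the *base graph*.

4. **Lift and hub.** Replace each base node by $d^2T^{10}$ copies and each base edge by an independent uniform perfect matching. Let $U$ be the set of all resulting doors and dummies. Add a *hub* $H$ of $h$ nodes, including $s$, and join it completely to $U$. Name the nodes outside $H$ by a uniformly random permutation.

Every body node has $d$ body neighbors. The distribution of their types is within $O(T^{-10})$ of the corresponding row of $K$.

The graph has $T^{O(1)}$ nodes. All are within two hops of $s$, so its diameter is at most four. Counting degrees gives $\pi(H)\ge1/4$ and $\pi(\text{body})\ge1/3$.

### 5.4 An Oracle That Hides the Tracks

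The *label* of a body node is its layer. All nodes of $U$ share one further label, and each hub node has its own.

**Lemma 6.** *Every graph constructed above has mixing time $O(T)$. It has an $O(\delta)$-oracle whose entries depend only on $t$ and the label, and not on the matchings or names.*

*Proof. A smooth comparison function.* Let $Z$ be standard Brownian motion, and define
$$u_t(r)=1-\mathbb Ee^{-I_t(r)},\qquad I_t(r)=\sum_{j=0}^{t-1}\beta(r+Z_{j/S}).$$
For fixed $j\ge1$, we have $|\beta^{(j)}|=O(\kappa^j\beta)$, and the same holds for $I_t$. The $j$th derivative of $e^{-I_t}$ is thus a sum of terms of size $O(\kappa^jI_t^ie^{-I_t})$ with $1\le i\le j$. Since $I^ie^{-I}\le i!\,(1-e^{-I})$,
$$|u_t^{(j)}|=O(\kappa^ju_t)\quad\text{uniformly in }t.\tag{10}$$
In particular, $u_t(r+r')\le e^{O(\kappa|r'|)}u_t(r)$. The Markov property gives
$$u_{t+1}(r)-u_t(r)=(1-e^{-\beta(r)})(1-u_t(r))+e^{-\beta(r)}\,\mathbb E\big[u_t(r+Z_{1/S})-u_t(r)\big].$$
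By (10) and Taylor's theorem, $u_{t+1}-u_t$ is $O(\beta+\kappa^2u_t/S)$-tame at each $x$, and
$$u_{t+1}-u_t=\beta(1-u_t)+\frac{u_t''}{2S}+O\Big(\gamma\kappa\beta+\frac{\gamma\kappa^3u_t}S\Big).\tag{11}$$

With constant probability, $r+Z$ hits a multiple of $L$ by time $L^2$ and then stays within $L/\sqrt\Lambda$ of it for time $L^2/\Lambda$. On this event $I_{2T}=\Omega(1)$. So $u_{2T}=\Omega(1)$ uniformly in $r$. By the Markov property, $u_{t^*}\ge1-\delta$ for some $t^*=O(T\Lambda)$.

*Reaching a door.* Let $F_t(v)$ be the probability that the walk from a body node $v$ reaches a door within $t$ steps. Let $P_0$ be the restriction of $P$ to the body. Then $F_0=0$ and
$$F_{t+1}=\tilde\beta+P_0F_t,\qquad\tilde\beta=\frac{k_x}{2(d+k_x)}=\beta(x)\big(1+O(\gamma\kappa)\big).$$
View $G_t=\mathcal Eu_t$ as a function on body nodes. By Lemma 5, $G_t=(1+O(\gamma\kappa))u_t(x)$. If $\bar G_t$ is its average over body neighbors, then
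$$\tilde\beta+P_0G_t-G_t=\tilde\beta(1-G_t)+(\tfrac12-\tilde\beta)(\bar G_t-G_t).$$
Lemma 5 shows that this has the form of the right side of (11). The rounding error $O(T^{-10}u_t)$ is absorbed because $\gamma\kappa^3/S\ge T^{-2}$. Applying Lemma 5 to $u_{t+1}-u_t$ shows that $G_{t+1}-G_t$ has the same form. As $P_0G_t\ge G_t/2$, we obtain
$$G_{t+1}=\big(1+O(\gamma\kappa)\big)\tilde\beta+\big(1+O(\gamma\kappa^3/S)\big)P_0G_t.$$
All terms are nonnegative and $G_0=0$. Induction gives $G_t=F_t\exp(O(\gamma\kappa+t\gamma\kappa^3/S))$. Therefore
$$F_t(v)=(1+O(\delta))\,u_t(x)\tag{12}$$
for $t\le t^*$. Both $F_t$ and $u_t$ increase with $t$ and are at most one, so (12) holds for all $t$.

*Sampling probabilities.* Let $r_t(v)=P^t(v,H)$. By reversibility and the symmetry of the hub,
$$p_t(v)=\pi(v)r_t(v)/\pi(H)\qquad(v\notin H).$$
Since $P$ has nonnegative spectrum, $r_t(s)=\langle\mathbf 1_H,P^t\mathbf 1_H\rangle_\pi/\pi(H)$ decreases from $1$ to $\pi(H)$. Define $\bar r_0=0$ and $\bar r_{t+1}=(\bar r_t+r_t(s))/2$. Then $\bar r_t\ge1/8$ for $t\ge1$, and $\sum_t|\bar r_{t+1}-\bar r_t|\le2$.

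A node $v\in U$ has $h$ hub neighbors and at most one other neighbor. By induction, $|r_t(v)-\bar r_t|\le1/h\le\delta$, so $r_t(v)=(1+O(\delta))\bar r_t$.

For a body node $v$ and $t\ge1$, condition on the first visit to a door. Up to a factor $1+O(\delta)$, the value $r_t(v)$ equals
$$\sum_{j=1}^t\big(F_j(v)-F_{j-1}(v)\big)\bar r_{t-j}=\sum_{j=0}^{t-1}(\bar r_{j+1}-\bar r_j)F_{t-1-j}(v).$$
The left side is at least $F_{t-1}(v)/8$. By (12), replacing $F$ by $u$ on the right changes the sum by $O(\delta)F_{t-1}(v)$. Thus the label determines $r_t(v)$ up to a factor $1+O(\delta)$. It determines $\pi(v)$ to the same accuracy.

Use these approximations outside $H$ and exact values on $H$. Projecting the walk to the base graph and hub gives a Markov chain that does not depend on the matchings. Hence neither $r_t(s)$ nor the values on $H$ depend on them.

*Mixing.* The estimates above give $r_{2T+1}(v)=\Omega(1)$ for every node $v$. From the hub, the walk moves to a uniform node of $U$ with probability $1/2$. All rows of $P^{2T+2}$ therefore dominate one constant multiple of the uniform law on $U$. By coupling, the mixing time is $O(T)$. ∎

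### 5.5 Analysis of an Arbitrary Sampler

With this oracle, exploring the graph amounts to the following *game*. A player opens nodes and is told their layers and roles, but never their tracks. There are three moves:

- **Probe.** Draw a uniform door or dummy of the base graph. If it is a door, open a new *root* with the type of its body neighbor.
- **Step from an opened site.** Open a child whose type is drawn from $K$.
- **Step from an opened gate.** Open a child with the type of its site or of its partner, as the player chooses.

The player finally selects an opened node or nothing. The *score* is $\varphi$ of the selected track, or zero if nothing is selected. Likewise, the score of a graph node is $\varphi$ of its track, or zero outside the body.

**Lemma 7.** *Suppose a sampler uses the oracle of Lemma 6, makes at most $q\le T$ queries, and outputs a queried node or a hub node. Then some player with at most $q$ moves has the same expected score, up to $O(1/T)$.*

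*Proof.* Give the sampler the names in $H$ and $U$ and the label of every seen node. Oracle reads, hub queries and repeated queries then reveal nothing new. The same holds for a query at a door already listed by a queried body node.

Expose the matchings and the assignment of names only as needed. The queries expose $O(dq)$ edges of the lift and touch $O(dq)$ of its nodes. Each base node has $d^2T^{10}$ copies. Hence the probability that any newly exposed edge leads to an already touched node is $O(q^2/T^{10})$. Also, the base node under an untouched name in $U$ is uniform, up to distance $O(q/T^{10})$.

Outside an event of probability $O(T^{-8})$, we may therefore use a process without collisions. In it, an untouched name in $U$ receives a uniform base door or dummy, which is a probe. Querying a body node creates fresh nodes for all its base neighbors except the one from which it was discovered.

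Body siblings in the same layer receive their names in uniformly random order. We may defer their assignment to base nodes until they are queried. For a gate, the layer of a neighbor determines its type. For a site, all body neighbors are in one layer. Querying one of them samples without replacement from $d$ base nodes, at most $q+1$ of which have been used. Its type is within distance $O(q/d+T^{-10})$ of the row of $K$. These errors sum to $O(1/T)$.

Finally, the number of neighbors with each label depends only on the layer and role of a node. The player can thus generate all answers to the sampler, using fresh random names. ∎

**Lemma 8.** *With the oracle of Lemma 6, every sampler with bias at most $1/200$ on all these graphs has worst-case cost $\Omega(\gamma SW^4)=\Omega(Sz^2\ell^4)$.*

*Proof.* Suppose the cost is a sufficiently small multiple of $\gamma SW^4$. Make the sampler query its output, and make it output $s$ instead if it exceeds $q=c\gamma SW^4\le T$ queries. Here $c$ is a small constant. By Markov's inequality, the bias is now at most $0.006$.

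*The required score.* Given the layer and role, the track of a $\pi$-random body node has law
$$\frac{\mu(x,y)}W\big(1+O(1/W)\big)\tag{13}$$
by (8) and (9). The same holds for a root, because $k_x$ depends only on the layer. The layers have equal stationary mass up to a factor $1+o(1)$. The averages of $\varphi$, $\varphi^2$ and $|i|/N$ are $0$, $1/2$ and $1/2$. So the expected score under $\pi$ is at least $\theta/12-o(1)\ge1/32-o(1)$. The player of Lemma 7 must have expected score at least
$$1/32-0.012-o(1)\ge0.019.$$

*A game without the pump.* Change the step from a site to a kernel $K_0$. It chooses each of the two gates with probability $1/(\gamma S')$. It crosses the edge between tracks $y$ and $y+1$ with probability $b(x,y)/w(x,y)$ from either end. With the remaining probability, which is at least $1/2$, it keeps the type.

By (8) and (9), the gate probabilities change by a factor $1+O(W^{-2})$, and the probabilities of changing track by a factor $1+O(1/W)$. The $\chi^2$-divergence of a row of $K$ from the row of $K_0$ is therefore
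$$O\Big(\frac{W^{-4}}{\gamma S}+\frac{W^{-2}}{S\ell^2}\Big)=O\Big(\frac1{\gamma SW^4}\Big).$$
Here Cauchy–Schwarz bounds the loop term by a constant times the other terms. Apply the chain rule for relative entropy to the complete histories, including tracks. By Pinsker's inequality, the two games are within distance $O(\sqrt c)\le0.004$. The expected score in the new game is then at least $0.011$.

*The attainable score.* In the new game, the probabilities of the visible outcomes of a step do not depend on tracks. Condition on the whole visible history and on the player's randomness. Each root still has the law (13). The track of a child is obtained from that of its parent by a symmetric stochastic matrix, which cannot increase the $\ell_1$ distance to the uniform law.

For a root within $L/100$ layers of layer $0$, this distance is at most $\theta/50+o(1)\le0.008+o(1)$. Farther away, $\beta\le\Lambda L^{-4}/T$. So the probability that any of the $q$ probes finds a farther root is at most $3qh\Lambda L^{-4}/T=o(1)$. Since $\varphi$ has mean zero and $|\varphi|\le1$, the expected score is at most $0.008+o(1)$. This is a contradiction. ∎

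### 5.6 Choice of Parameters

*Proof of Theorem 3.* By Lemma 6, there is a constant $C_1\ge1$ such that the mixing time is at most $C_1S(z\ell)^6$ and the oracle error is at most $C_1\log^4(z\ell)/(z^5\ell^3)$. Put
$$\tau_1=\frac\tau{20C_1},\qquad\epsilon_1=\frac\epsilon{C_1\log^4\tau},\qquad z=\max\Big\{2,\Big\lceil\frac8{\epsilon_1\sqrt{\tau_1}}\Big\rceil\Big\}.$$
Let $\ell$ be the least multiple of four with $z^5\ell^3\ge1/\epsilon_1$.

The hypotheses make $\epsilon_1z^5=O(\epsilon_1+\epsilon_1^{-4}\tau^{-5/2})$ as small as we wish. So $\ell$ is large, and $z^5\ell^3\le8/\epsilon_1$. It follows that
$$z^8\ell^6\le64/(\epsilon_1z)^2\le\tau_1.$$
Thus $S=\lfloor20\tau_1/(z\ell)^6\rfloor$ is at least $20z^2$. The mixing time is at most $\tau$, the oracle error is at most $\epsilon$, and the number of nodes is $\tau^{O(1)}$. Lemma 8 gives cost
$$\Omega\Big(\frac\tau{z^4\ell^2}\Big)=\Omega\big(\tau(\epsilon_1/z)^{2/3}\big)=\Omega\big(\min\{\epsilon_1^{2/3}\tau,(\epsilon_1\tau)^{4/3}\}\big).$$
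Replacing $\epsilon_1$ by $\epsilon$ loses a factor $O(\log^{16/3}\tau)$.

For fixed $\epsilon$, take $z=2$, let $\ell$ be a large constant depending on $\epsilon$, and choose $S$ as above. Lemma 8 then gives $c_\epsilon\tau$. ∎

*Proof of Theorem 1.* The upper bound follows from Theorem 2. For the lower bound, a path with $\lfloor c\sqrt\tau\rfloor$ nodes has mixing time at most $\tau$ for a small constant $c$ [5]. A sampler started at one end must reach the far half with constant probability, so $Q=\Omega(\sqrt\tau)$.

If $\epsilon$ is in the range of Theorem 3, we combine this with that theorem. Otherwise $q^*=O(\sqrt\tau\log^{16/3}\tau)$, and the path suffices. ∎

## 6. Discussions

### 6.1 Consequences for WALK-ESTIMATE

Rejection sampling needs only a small constant relative error to achieve a small constant bias. Theorem 3 shows that no sampler can turn this guarantee into a worst-case cost of $o(\tau)$, even when estimation is free and the diameter is at most four. In particular, no rule that uses a number of queries depending only on the diameter is correct on all graphs. This is consistent with the analysis of IDEAL-WALK in [1], which assumes exact probabilities.

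More accurate estimates do help when they steer the walk. Up to logarithms, saving a factor $k\le\tau^{1/3}$ requires and is achieved by relative error $k^{-3/2}$.

### 6.2 Limitations

Our bounds concern one sample from the stationary distribution of the lazy simple random walk, at fixed bias. We do not treat Metropolis-Hastings probabilities or amortization over many samples.

The lower bound uses worst-case, persistent errors. It does not cover an unlimited supply of free, independent, unbiased estimates, which could be averaged to any accuracy. The graphs are artificial and the exponent in their size is large, so they do not bear on the experiments in [1]. The upper bounds do not charge for producing the estimates.

## 7. Related Work

**Node Sampling:** The probability oracle and its use in rejection sampling come from [1]. Without an oracle, Chierichetti et al. [2] and Chierichetti and Haddadan [3] show that uniform sampling costs about $\tau$ times the average degree, over wide parameter ranges. Ben-Eliezer et al. [4] study the cost of many samples. Apers, Ticozzi and Sarlette [6] obtain mixing in diameter time by lifted chains designed from the whole graph.

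**Estimating Walk Probabilities:** Banerjee and Lofgren [7] and Bressan, Peserico and Pretto [8] study the cost of estimating transition and stationary probabilities. Our question is what such estimates are worth once they are available.

**Sampling with Inexact Oracles:** The closest result we know of is for diffusion models. Following the lower bound of Xun and Price [9], Wang and Zhang [10] show that sampling in dimension $d$ with score error $E$ and tolerance $\delta$ takes $\tilde\Theta(\sqrt d+d(E/\delta)^2)$ score evaluations. They add noise to a flow and bound the effect of errors by the relative entropy of trajectories. The longest scale of BALANCE-WALK uses the same principle. Their oracle estimates gradients in mean square under a known diffusion, whereas ours estimates values pointwise on an unknown graph, and the trade-offs differ.

**Techniques:** Lengths of electrical flows are studied in oblivious routing, for example by Florescu et al. [11]. Inequality (2) and the energy bound in Lemma 2 are discrete forms of the classical logarithmic and Caccioppoli estimates. The functions $\xi$ and $\zeta$ are correctors in the sense of periodic homogenization [12]; we choose them first and derive the network from them. For random lifts, see Amit and Linial [13].

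## 8. Final Remarks

In this paper, we determined, up to logarithmic factors, how the worst-case cost of one stationary sample depends on the accuracy of free probability estimates for the lazy simple random walk. The cost falls as $\epsilon^{2/3}\tau$, then as $(\epsilon\tau)^{4/3}$, and reaches $\sqrt\tau$ near $\epsilon=\tau^{-5/8}$. The exact logarithmic factors and the dependence on a vanishing bias remain open.
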